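Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the $L^2$ Distance to Plurisubharmonic Functions on Pseudoconvex Domains and on Their Contingent Cones

**Abstract.** Let $\Omega\subset\mathbf C^n$ be pseudoconvex, and let $\varphi-\kappa|z|^2$ be plurisubharmonic for some $\kappa>0$. We prove that a locally square-integrable function whose complex Hessian is bounded below by $-B$ lies within $\|B\|/\kappa$ of a plurisubharmonic function, both norms being those of $L^2(\Omega,e^{-\varphi})$. The constant does not depend on $n$ and is attained for the Gaussian weight. Under a density assumption, satisfied for instance by bounded convex domains with bounded $\varphi$, we obtain Křivan's support function condition for the complex Hessian and a formula for the contingent cone to the plurisubharmonic functions.

**Key Words.** Contingent cone, support function, error bound, plurisubharmonic function, $L^2$ estimate, complex Monge–Ampère equation.

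## 1. Introduction

Optimality conditions and viability theorems require the contingent cone to a set given by constraints. If $A$ is a continuous linear map between Hilbert spaces $X$, $Y$, and $K\subset Y$ is closed and convex, the expected formula is

$$T_{A^{-1}(K)}(x)=A^{-1}(T_K(Ax)). \tag{1}$$

It is classical (see Ref. 1) under the assumption

$$0\in\operatorname{int}(K-A(X)). \tag{2}$$

Křivan (Ref. 2) derived (1) from a condition that does not involve interior points. In the present situation, it asks for a constant $c$ such that, for every $f\in X$,

$$\sigma_{A^{-1}(K)}(f)=\inf\{\sigma_K(M)\mid A^*M=f,\ \|M\|\le c\|f\|\}, \tag{3}$$

where $\sigma$ denotes the support function. Conditions of this kind are dual to linear error bounds; see Ref. 3.

The example without interior points in Ref. 2 is a pair of triangles. The main need for such a condition arises with systems of differential inequalities in $L^2$. There (2) may fail, and the difficulty is to prove (3). In this note, we treat the system

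$$Au:=\big(\partial^2u/\partial z_j\partial\bar z_k\big)\ge0,$$

whose solutions are the plurisubharmonic (psh) functions. Let $\Omega\subset\mathbf C^n$ be pseudoconvex, and let $\varphi-\kappa|z|^2$ be psh, $\kappa>0$. We show that, for every real $u\in C^2(\Omega)$, there is a psh function $v$ with

$$\int_\Omega|u-v|^2e^{-\varphi}\le\kappa^{-2}\int_\Omega|(Au)_-|^2e^{-\varphi}, \tag{4}$$

where $(Au)_-$ is the negative part of the matrix $Au$. Its positive part does not enter the estimate. If the psh functions with square-integrable complex Hessian are dense among the square-integrable ones, then (3) follows, and so does (1), with a closure because $A$ is unbounded.

Inequality (4) does for psh functions what Hörmander's estimate (Ref. 4) does for holomorphic ones. For $n=1$, it follows from two applications of that estimate. For $n\ge2$, we know of no earlier bound of this form, with any constant. One cannot in general cancel $(Au)_-$ by adding a psh function, and for $n\ge3$ one cannot take for $v$ the psh envelope of $u$; see Remarks 2.3 and 2.4.

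Multipliers were previously obtained as measures, for psh functions in Ref. 5 and for convex functions in Ref. 6. A first-order real relative of (4), for coordinatewise monotone functions on a cube, was proved in Ref. 7.

We construct $v$ from a complex version of Abreu's equation. The real equation was used as a barrier for the convexity constraint in Ref. 8. The main observation is that the Morrey–Kohn–Hörmander identity can be applied twice to the inverse of a Kähler metric, with a favorable sign both times. In the real case, one of these steps corresponds to Kolesnikov's inequality (Ref. 9), and the other is related to the stability of Brenier potentials (Refs. 10–11). Our existence proof borrows from Chen and Cheng (Ref. 12) the splitting into two second-order equations and the use of a weighted gradient as a test function. It also uses ideas from Yau's gradient estimate (Ref. 13) and the Chern–Lu inequality (Ref. 14).

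## 2. Main Result

We write $u_j=\partial u/\partial z_j$ and $u_{\bar k}=\partial u/\partial\bar z_k$. Vectors carry the Euclidean norm and matrices the Hilbert–Schmidt norm. For a Hermitian matrix $B$, we put

$$B(Z):=\sum B_{j\bar k}Z^j\overline{Z^k}.$$

The number $|B_-|$ is the distance from $B$ to the positive semidefinite matrices. Integrals are taken with respect to the Lebesgue measure, unless another measure is indicated. A psh function is never identically $-\infty$ on a component of its domain.

We use the following compactness principle (Ref. 15, Theorem 3.2.12). If a sequence of psh functions on a connected open set is locally bounded above, then either it tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a psh function.

**Theorem 2.1.** Let $\Omega\subset\mathbf C^n$ be a pseudoconvex domain, let $\kappa>0$, and let $\varphi-\kappa|z|^2$ be psh in $\Omega$. Let $u\in L^2_{\rm loc}(\Omega)$ be real, and let $B$ be a measurable Hermitian matrix field such that

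$$\int_\Omega|B|^2e^{-\varphi}<\infty,\qquad Au\ge-B\quad\text{in the sense of distributions}.$$

Then, there exists a psh function $v$ in $\Omega$ such that

$$\int_\Omega|u-v|^2e^{-\varphi}\le\kappa^{-2}\int_\Omega|B|^2e^{-\varphi}. \tag{5}$$

We deduce the theorem from a statement on a flat torus $\mathbf T=\mathbf C^n/(\ell\mathbf Z)^{2n}$, which is proved at the end of the note. A Hermitian field on $\mathbf T$ is called closed if it is locally the complex Hessian of a real function. Since the Green function of $\mathbf T$ is bounded below, every smooth real $w$ satisfies

$$\max w\le\operatorname{mean}(w)+C_{\mathbf T}\max(\operatorname{tr}Aw)_-. \tag{6}$$

**Proposition 2.1.** Let $H>0$ be a smooth closed Hermitian field on $\mathbf T$, let $0<\lambda\le1$, and let $u,\varphi$ be smooth real functions on $\mathbf T$ with

$$\Theta:=A\varphi+\lambda H\ge I.$$

Then, for every $\varepsilon>0$, there exists a smooth real $w$ such that $H+Aw>0$ and

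$$\|w-u\|_{L^2(\mu)}\le\|(H+Au)_-\|_{L^2(\mu)}+\varepsilon, \tag{7}$$

where $\mu$ is the probability measure with density proportional to $e^{\lambda w-\varphi}$.

**Proof of Theorem 2.1.** After a dilation, we may assume that $\kappa=1$.

*Step 1.* Let $E\subset\mathbf C^n$ be compact and polynomially convex. Let $u,\varphi$ be smooth near $E$, with $A\varphi>I$ on $E$. We show that, for every $\varepsilon>0$, some $v$ that is psh near $E$ satisfies

$$\int_E|u-v|^2e^{-\varphi}\le\int_E|(Au)_-|^2e^{-\varphi}+\varepsilon. \tag{8}$$

Choose a bounded open set $U\supset E$ such that $u,\varphi$ are smooth near $\bar U$, $A\varphi>I$ on $\bar U$, and $\int_U|(Au)_-|^2e^{-\varphi}$ is at most the right-hand side of (8). Extend $u,\varphi$ from $\bar U$ to smooth functions with compact support.

By Ref. 4, Theorem 2.6.11, there is a smooth strictly psh function on $\mathbf C^n$ that is negative on $E$ and positive outside $U$. Composing it with a suitable convex function, we get a smooth psh function $\chi$ that vanishes on an open set $U'\supset E$ and is strictly psh outside $U$. On a large spherical shell, we join $\chi$ by a regularized maximum to a function $a|z|^2-a'$, $a>0$. Then, $A\chi$ is constant outside a ball.

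Identify the opposite faces of a cube whose interior contains this ball and the supports of $u,\varphi$. A large multiple of $A\chi$ gives a closed field $H_0\ge0$ on the resulting torus, such that

$$H_0=0\ \text{on }U',\qquad H_0+Au\ge0\ \text{outside }U,\qquad H_0+A\varphi\ge I\ \text{on }\mathbf T.$$

For $0<\lambda\le1$, apply Proposition 2.1 with $H=H_0/\lambda+\lambda I$ and tolerance $\lambda$. We obtain functions $w_\lambda$ and probability densities $p_\lambda=a_\lambda e^{\lambda w_\lambda-\varphi}$ with

$$\Big(\int_{\mathbf T}|w_\lambda-u|^2p_\lambda\Big)^{1/2}\le\Big(\int_U|(Au)_-|^2p_\lambda\Big)^{1/2}+\lambda. \tag{9}$$

In the rest of this step, $C$ does not depend on $\lambda$. The function $W_\lambda=\lambda w_\lambda-\max\lambda w_\lambda$ satisfies $AW_\lambda\ge-H_0-I$. Hence, $\int|W_\lambda|\le C$ by (6), and Jensen's inequality gives

$$C^{-1}e^{W_\lambda}\le p_\lambda\le C.$$

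By (9), $\int w_\lambda^2p_\lambda\le C$. Treating separately the set where $W_\lambda<-\log t$, we find that

$$\operatorname{meas}\{|w_\lambda|>t\}\le C/\log t+C/t,\qquad t>1. \tag{10}$$

Thus, $\lambda w_\lambda\to0$ almost everywhere along a sequence $\lambda\to0$. Since $p_\lambda\le C$, the numbers $a_\lambda$ are bounded along this sequence. By dominated convergence,

$$a_\lambda\to a_0:=1\Big/\int_{\mathbf T}e^{-\varphi},\qquad p_\lambda\to a_0e^{-\varphi}\quad\text{a.e.}$$

The functions $w_\lambda+\lambda|z|^2$ are psh in $U'$. Their positive parts are bounded in $L^2$, because $p_\lambda\ge a_\lambda e^{-\varphi}$ where $w_\lambda\ge0$. So they are locally bounded above. By (10) and the compactness principle, a subsequence converges almost everywhere in $U'$ to a psh function $v$. Fatou's lemma on the left of (9) and dominated convergence on the right give (8).

*Step 2.* Let $E\subset\Omega$ be compact and holomorphically convex in $\Omega$, and let $u,\varphi$ be as in Step 1. We show that (8) holds for some $v$ that is psh in the interior of $E$. We use Oka's device of passing to a graph; the facts needed are in Ref. 4, Chapters 2, 5, and 7.

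There is a proper holomorphic map $\gamma:\Omega\to\mathbf C^N$. After multiplying $\gamma$ by a small constant, the function

$$\tilde\varphi(z,\zeta):=\varphi(z)+2|\zeta-\gamma(z)|^2$$

satisfies $A\tilde\varphi>I$ on $E\times\mathbf C^N$.

The graph of $\gamma$ is a closed complex submanifold of $\mathbf C^{n+N}$. By Cartan's theorems, it is a common zero set of entire functions, and its holomorphic functions extend to entire ones. Therefore, the part of the graph over $E$ is polynomially convex. It has a compact polynomially convex neighborhood $E'\subset\Omega\times\mathbf C^N$. For small $r>0$,

$$\tilde E:=\{(z,\zeta)\mid z\in E,\ |\zeta-\gamma(z)|\le r\}\subset E'.$$

The set $\tilde E$ is holomorphically convex in $\Omega\times\mathbf C^N$. By the Oka–Weil theorem, functions holomorphic near $E'$ are uniform limits of polynomials on $E'$. Hence, $\tilde E$ is polynomially convex.

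Apply Step 1 to $\tilde E$, $\tilde\varphi$, and $u(z)$, with tolerance $\varepsilon\int_{|b|\le r}e^{-2|b|^2}$. Let $\tilde v$ be the resulting function. The substitution $\zeta=\gamma(z)+b$ preserves the Lebesgue measure. By Fubini's theorem, $v(z):=\tilde v(z,\gamma(z)+b)$ satisfies (8) for some $b$ with $|b|<r$. It is finite almost everywhere on $E$, and so it is psh in the interior of $E$.

*Step 3.* Let $u,\varphi,B$ be as in the theorem. Exhaust $\Omega$ by holomorphically convex compact sets $E_i$. Mollifying $\varphi$ with a radial kernel and adding $|z|^2/i$, we get functions $\varphi_i\ge\varphi$ that are smooth near $E_i$ and satisfy $A\varphi_i>I$. They can be chosen locally uniformly bounded above and converging pointwise to $\varphi$.

Mollifications $u',B'$ of $u,B$ satisfy $Au'+B'\ge0$, whence $|(Au')_-|\le|B'|$. They approximate $u,B$ in $L^2(E_i)$. Step 2 therefore gives $v_i$, psh in the interior of $E_i$, with

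$$\int_{E_i}|u-v_i|^2e^{-\varphi_i}\le\int_\Omega|B|^2e^{-\varphi}+1/i.$$

The sequence $v_i$ is bounded in $L^2_{\rm loc}$. The compactness principle and Fatou's lemma give (5). □

We now return to contingent cones. Let $X$ and $Y$ be the spaces $L^2(\Omega,e^{-\varphi})$ of real functions and of Hermitian fields, respectively. Let $K\subset Y$ be the cone of positive semidefinite fields, and let $P\subset X$ be the closed convex cone of psh functions. Put

$$D(A):=\{u\in X\mid Au\in Y\}.$$

We write $A^*M=f$ if $\langle M,Au\rangle=\langle f,u\rangle$ for every $u\in D(A)$. For a convex set $E$, the contingent cone $T_E(x)$ consists of those $\xi$ for which $\operatorname{dist}(x+t\xi,E)=o(t)$ as $t\downarrow0$. Its polar is the normal cone $N_E(x)$.

**Corollary 2.1.** Let $\Omega,\varphi,\kappa$ be as in Theorem 2.1.

(i) If $f\in X$ and $\langle f,v\rangle\le0$ for every $v\in P$, then $f=A^*M$ for some $M\in-K$ with $\|M\|\le\|f\|/\kappa$.

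(ii) Assume that $P\cap D(A)$ is dense in $P$. Then, (3) holds with $c=1/\kappa$. Moreover, for every $v\in P\cap D(A)$,

$$T_P(v)=\operatorname{cl}A^{-1}(T_K(Av)),\qquad N_P(v)=A^*(N_K(Av)). \tag{11}$$

**Proof.** Theorem 2.1, with $B=(Au)_-$, gives

$$\operatorname{dist}(u,P)\le\kappa^{-1}\operatorname{dist}(Au,K),\qquad u\in D(A). \tag{12}$$

For $f$ as in (i), it follows that

$$\langle f,u\rangle\le\kappa^{-1}\|f\|\operatorname{dist}(Au,K).$$

Thus, $Au\mapsto\langle f,u\rangle$ is a well-defined linear form, dominated by a continuous sublinear function on $Y$. Its Hahn–Banach extension is the required $M$.

In (ii), the left-hand side of (3) equals $\sigma_P(f)$, which is $0$ or $+\infty$. It never exceeds the right-hand side. If it is $0$, equality follows from (i).

If $\xi\in D(A)$ and $A\xi\in T_K(Av)$, then (12) applied to $v+t\xi$ gives $\xi\in T_P(v)$. Conversely, the cone $A^{-1}(T_K(Av))$ contains $(P\cap D(A))-v$, so its closure contains $T_P(v)$.

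Finally, $N_P(v)$ consists of those $f$ in (i) for which $\langle f,v\rangle=0$, and $N_K(Av)$ of those $M\in-K$ for which $\langle M,Av\rangle=0$. The second equality in (11) follows from (i) and the density assumption. □

**Remark 2.1.** If a pseudoconvex domain $\Omega$ lies in the ball $|z|<R$, the choice $\varphi=2|z|^2/R^2$ gives the unweighted estimate

$$\|u-v\|_{L^2(\Omega)}\le(eR^2/2)\|B\|_{L^2(\Omega)}.$$

Corollary 2.1 therefore holds also for the Lebesgue measure, with $eR^2/2$ in place of $1/\kappa$. The density assumption holds if $\Omega$ is bounded and convex and $\varphi$ is bounded. Indeed, it suffices to dilate a psh function about an interior point and then to mollify it.

**Remark 2.2.** The constant in (5) is optimal for every $n$. By scaling, let $\kappa=1$. Take $\Omega=\mathbf C^n$, $\varphi=|z|^2+n\log\pi$, $u=-|z_1|^2$, and $B=-Au$. The function $\xi=|z_1|^2-1$ has mean $0$ and norm $1$. Since the circular means of $v\in P$ in the variable $z_1$ are nondecreasing in the radius, $\langle v,\xi\rangle\ge0$. Hence,

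$$\|v-u\|\ge\langle v-u,\xi\rangle\ge1=\|B\|.$$

**Remark 2.3.** If $n\ge2$ and $\varphi$ is locally bounded, condition (2) fails. Assume that $\Omega$ contains the closed polydisc of radius $r$ about $0$. Let

$$B=|z_2|^{-2/3}\operatorname{diag}(1,0,\dots,0)$$

on this polydisc and $B=0$ elsewhere, so that $B\in Y$. Since $K-A(D(A))$ is a cone, (2) would give $u$ with $Au\ge B$. Such a $u$ is psh, hence bounded above on the polydisc. The maximum principle in $z_1$ gives

$$u\le C-|z_2|^{-2/3}(r^2-|z_1|^2)$$

almost everywhere there. This is impossible, because psh functions belong to $L^3_{\rm loc}$ (see Ref. 15, Section 4.1).

**Remark 2.4.** For $n\ge3$, no estimate like (5) holds if we require $v\le u$. Let $\Omega$ be the unit ball and $\varphi=|z|^2$. Put $u=-\xi(z/r)$, where $\xi\in C_c^\infty(\mathbf C^n)$, $\xi\ge0$, and $\xi=1$ on $\Omega$. Then, $\|Au\|=O(r^{n-2})$ as $r\to0$. By the three circles theorem on complex lines, every psh $v\le u$ satisfies $v\le\log|z|/\log(1/r)$ for $|z|\ge r$. So $\|u-v\|$ is at least of order $1/\log(1/r)$.

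It remains to prove Proposition 2.1. From now on, $H,\lambda,u,\varphi$ are as in its statement. If $G=H+Aw>0$, we define $G^{j\bar k}$ by $\sum_kG^{j\bar k}G_{l\bar k}=\delta_{jl}$ and put

$$\Delta a:=\sum G^{j\bar k}a_{j\bar k},\qquad(\nabla a)^j:=\sum_kG^{j\bar k}a_{\bar k},\qquad|\nabla a|_G^2:=G(\nabla a).$$

For $\beta>0$, we consider the following system for real functions $w,F$ on $\mathbf T$:

$$\det G=e^{F+\lambda w-\varphi},\qquad G=H+Aw>0, \tag{13a}$$

$$-\Delta F+|\nabla F|_G^2+F=\beta(w-u). \tag{13b}$$

For a smooth solution, we write

$$q:=|\nabla F|_G^2,\qquad h:=q-\Delta F=\beta(w-u)-F,\qquad\tau:=\operatorname{tr}G^{-1}.$$

The fields $Z_k:=\nabla\bar z_k$ are well defined on $\mathbf T$, and

$$\sum_k|Z_k|^2=|G^{-1}|^2\ge\tau^2/n,\qquad\sum_kG(Z_k)=\tau. \tag{14}$$

Since $G$ is closed, it is a Kähler metric, and

$$\sum_j\partial_j(G^{j\bar k}\det G)=0,\qquad\int\det G=\int\det H. \tag{15}$$

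In particular, $\Delta$ is symmetric with respect to the density $\det G$. Now, $h=e^F\Delta e^{-F}$, and the density of $\mu$ is proportional to $e^{-F}\det G$. Hence, for every smooth $\xi$,

$$\int h\xi\,d\mu=\int\Delta\xi\,d\mu. \tag{16}$$

We will use four lemmas. The symbol $\|\cdot\|$ now denotes the norm of $L^2(\mu)$.

**Lemma 2.1.** Every smooth solution of (13) satisfies

$$\|G^{-1}\|^2\le\|h\|^2+\lambda\int(q+\tau)\,d\mu.$$

**Proof.** Let $\psi=\varphi-\lambda w$, so that $A\psi=\Theta-\lambda G$. The adjoint of $\partial_{\bar j}$ in $L^2(\mu)$ is $\delta_j=-\partial_j+\psi_j$, and $[\partial_{\bar k},\delta_j]=\psi_{j\bar k}$. For a complex vector field $Z$, put $\delta Z=\sum\delta_jZ^j$. Two integrations by parts give the Morrey–Kohn–Hörmander identity

$$\|\delta Z\|^2=\int\Big[(A\psi)(Z)+\sum_{j,k}\partial_{\bar k}Z^j\,\overline{\partial_{\bar j}Z^k}\Big]d\mu. \tag{17}$$

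Assume that, locally, $Z=\nabla a$ for a complex function $a$. Differentiating $\sum_jG_{j\bar k}Z^j=a_{\bar k}$, we get

$$\sum_jG_{j\bar k}\,\partial_{\bar l}Z^j=a_{\bar k\bar l}-\sum_j(\partial_{\bar l}G_{j\bar k})Z^j.$$

This is symmetric in $k,l$, because $G$ is closed. The double sum in (17) is invariant under complex linear changes of coordinates. At a given point, we may therefore take $G=I$, and the sum becomes $\sum|\partial_{\bar k}Z^j|^2\ge0$. Since $\Theta\ge I$, it follows that

$$\|Z\|^2\le\|\delta Z\|^2+\lambda\int G(Z)\,d\mu. \tag{18}$$

By (15) and the equality $e^{-\psi}=e^{-F}\det G$,

$$\delta\nabla a=-\Delta a+\sum G^{j\bar k}F_ja_{\bar k}.$$

In particular,

$$\delta Z_k=\overline{(\nabla F)^k},\qquad\delta\nabla F=h.$$

Apply (18) to each $Z_k$ and sum, using (14). Then, apply it to $\nabla F$. This gives

$$\|G^{-1}\|^2\le\|\nabla F\|^2+\lambda\int\tau\,d\mu,\qquad\|\nabla F\|^2\le\|h\|^2+\lambda\int q\,d\mu.$$

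The lemma follows. □

**Lemma 2.2.** There is a constant $C$, independent of $\beta$, such that every smooth solution of (13) satisfies

$$|w|+|F|\le C(1+\beta)^2.$$

If $\beta\ge1$, then also $|\max w|\le C$.

**Proof.** Evaluating (13b) at the extrema of $F$ and (13a) at the extrema of $w$, we get

$$\beta\min(w-u)\le F\le\beta\max(w-u), \tag{19a}$$

$$-C-\max F\le\lambda w\le C-\min F. \tag{19b}$$

If $\beta\le\lambda/2$, these inequalities bound $w$ and $F$.

Let $\beta\ge\lambda/2$. By (16), $\int h\,d\mu=0$, and so

$$\beta\int(w-u)e^{\lambda w-\varphi}=\int Fe^{-F}\det G\le\int\det H.$$

The first integrand is at least $C^{-1}w_+-C$. Hence, $\int w_+\le C$, and (6) gives $\max w\le C$. Now, (19) gives in turn

$$F\le C\beta,\qquad w\ge-C(1+\beta),\qquad F\ge-C(1+\beta)^2.$$

Finally, integrating (13a) and using (15) and (19a), we obtain

$$-C\le\max F+\lambda\max w\le(\beta+\lambda)\max w+\beta\max|u|.$$

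So $\max w\ge-C$. □

**Lemma 2.3.** For every $\beta_0>0$, there is a constant $C$ such that all smooth solutions of (13) with $0<\beta\le\beta_0$ satisfy

$$q\le C,\qquad C^{-1}I\le G\le CI.$$

**Proof.** Here, the positive constants $c,C$ may depend on $\beta_0$. By Lemma 2.2, the functions $w,F,h$ are bounded. By (13a), the Ricci form of $G$ is

$$\operatorname{Ric}=-A\log\det G=\Theta-\lambda G-AF. \tag{20}$$

Fix a point, and choose a $G$-unitary frame in which $F_1=\sqrt q$ and $F_j=0$ for $j>1$. In this proof, subscripts on functions denote covariant derivatives in this frame. Put

$$x:=\operatorname{Re}F_{11},\qquad y:=F_{1\bar1},\qquad S:=\Big(\sum|F_{j\bar k}|^2\Big)^{1/2}.$$

Then, $\operatorname{Re}q_1=\sqrt q\,(x+y)$. Bochner's formula reads

$$\Delta q=\sum|F_{jk}|^2+S^2+2\operatorname{Re}\sum(\Delta F)_jF_{\bar j}+\operatorname{Ric}(\nabla F).$$

Substituting $\Delta F=q-h$ and (20), we get

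$$\Delta q\ge x^2+S^2+2qx+qy+\mathcal R,$$

where

$$\mathcal R:=\Theta(\nabla F)-\lambda q-2\operatorname{Re}\sum h_jF_{\bar j}.$$

Recall that $h=\beta(w-u)-F$, and note that

$$\Big|\sum w_jF_{\bar j}\Big|\le\sqrt q\,|\nabla w|_G,\qquad\Big|\sum u_jF_{\bar j}\Big|\le C|\nabla F|,\qquad\Theta(\nabla F)\ge|\nabla F|^2,$$

the norm $|\nabla F|$ being Euclidean. Consequently,

$$\mathcal R\ge-|\nabla w|_G^2-C(1+q).$$

Choose $C_1$ with $C_1e^{F/2-w}\ge2$, and define

$$Q:=e^{-F/2}q,\qquad\Psi:=Q+C_1e^{-w}.$$

We have

$$e^{F/2}\Delta Q=\Delta q-q(x+y)-q^2/4+qh/2.$$

Also, $\Delta e^{-w}\ge e^{-w}(|\nabla w|_G^2-n)$, because $\Delta w=n-\operatorname{tr}(G^{-1}H)\le n$. Therefore,

$$e^{F/2}\Delta\Psi\ge\Phi+|\nabla w|_G^2-C(1+q),\qquad\Phi:=(x+q/2)^2+S^2-q^2/2. \tag{21}$$

To estimate $\Phi$, let

$$\zeta:=x+y-q/2,\qquad\Lambda:=\big[2(y-q/2)^2+S^2-y^2\big]^{1/2}.$$

Expanding the squares gives

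$$\Phi=\Lambda^2+2\zeta(q-y)+\zeta^2.$$

Moreover,

$$|q-h-y|=\Big|\sum_{j>1}F_{j\bar j}\Big|\le\sqrt n\,\Lambda,\qquad q=2(q-y)+2(y-q/2).$$

Hence, $q+|y|+S\le C(\Lambda+1)$, and so

$$\Phi\ge c(q^2+S^2)-C_2\zeta^2-C. \tag{22}$$

Since $e^{F/2}\operatorname{Re}Q_1=\sqrt q\,\zeta$, we have

$$q\zeta^2\le C(|\nabla\Psi|_G^2+|\nabla w|_G^2).$$

Thus, there is a constant $q_0$ such that $C_2\zeta^2\le|\nabla\Psi|_G^2+|\nabla w|_G^2$ wherever $q\ge q_0$. At such points, we insert (22) in (21). At the other points, we use $\Phi\ge S^2-q_0^2/2$. In both cases,

$$\Delta\Psi+C_3|\nabla\Psi|_G^2\ge c(q^2+S^2)-C. \tag{23}$$

At a maximum of $\Psi$, this bounds $q$. Hence, $\Psi$ and $q$ are bounded on $\mathbf T$. Inequality (23) now gives

$$\Delta e^{C_3\Psi}\ge cS^2-C. \tag{24}$$

Finally, we apply Bochner's formula to the Euclidean coordinates, which are holomorphic. If $\Sigma$ is the sum of the squared $G$-norms of their covariant Hessians, then

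$$\Delta\tau=\Sigma+\sum_k\operatorname{Ric}(Z_k),\qquad|\nabla\tau|_G^2\le\tau\Sigma.$$

With (14) and (20), this yields the Chern–Lu inequality

$$\Delta\log\tau\ge\tau^{-1}\sum_k\operatorname{Ric}(Z_k)\ge\tau/n-\lambda-S.$$

Adding (24), we obtain

$$\Delta(\log\tau+e^{C_3\Psi})\ge\tau/n-C.$$

By the maximum principle, $\tau\le C$, so that $G\ge C^{-1}I$. Since $\det G$ is bounded, also $G\le CI$. □

**Lemma 2.4.** For every $\beta>0$, system (13) has a smooth solution.

**Proof.** Fix $0<\alpha<1$. By the Aubin–Yau theorem (see Ref. 16, Chapter 7), for every $F\in C^{3,\alpha}(\mathbf T)$, Eq. (13a) has a unique solution $w\in C^{5,\alpha}(\mathbf T)$, because $\lambda>0$. The solution depends continuously on $F$, since the linearization $\Delta-\lambda$ is invertible.

With this $w$, let $\mathcal S(F)$ be the unique solution $\tilde F\in C^{4,\alpha}$ of the linear equation

$$-\Delta\tilde F+\operatorname{Re}\sum G^{j\bar k}\tilde F_jF_{\bar k}+\tilde F=\beta(w-u).$$

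The map $\mathcal S:C^{3,\alpha}\to C^{4,\alpha}$ is continuous. Therefore, its restriction to $C^{4,\alpha}$ is a compact map of this space into itself. By the Leray–Schauder theorem (Ref. 17, Theorem 11.3), it has a fixed point if the solutions of $F=t\mathcal S(F)$, $0<t\le1$, are bounded in $C^{4,\alpha}$.

Such an $F$ solves (13) with $t\beta$ in place of $\beta$, and it is smooth by elliptic regularity. By Lemmas 2.2 and 2.3, $w$ and $Aw$ are bounded, and $\log\det G$ is bounded in $C^1$, uniformly in $t$. For the complex Monge–Ampère equation, bounds on the solution, on its Laplacian, and on a Hölder norm of $\log\det G$ imply a bound in $C^{2,\alpha'}$ for some $\alpha'>0$ (Ref. 18).

Now, (13b) expresses $\Delta F$ as a bounded function, and $\Delta$ is uniformly elliptic with Hölder coefficients. So $F$ is bounded in $C^{1,\alpha'}$. Schauder estimates, applied alternately to (13b) and to the derivatives of (13a), bound all derivatives of $F$ and $w$. □

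**Proof of Proposition 2.1.** Let $\beta\ge1$, and let $(w,F)$ be given by Lemma 2.4. Put

$$d:=\|(H+Au)_-\|,\qquad m:=\|G^{-1}\|/\beta,\qquad\eta:=\sqrt{n/\beta}.$$

We have

$$\Delta(w-u)=n-\operatorname{tr}\big(G^{-1}(H+Au)\big)\le n+|G^{-1}|\,|(H+Au)_-|.$$

By (16), $\int h\,d\mu=0$ and $\int hF\,d\mu=\int\Delta F\,d\mu=\int q\,d\mu$. Using (16) once more, with $\xi=w-u$, we get

$$\|h\|^2+\int q\,d\mu=\beta\int h(w-u)\,d\mu\le\beta^2(\eta^2+md). \tag{25}$$

Since $\lambda\le1$ and $\int\tau\,d\mu\le\sqrt n\,\beta m$, Lemma 2.1 and (25) give

$$m^2\le\eta^2+m(d+\eta).$$

Hence, $m\le d+2\eta$, and (25) yields $\|h\|/\beta\le d+\eta$. Since $w-u=(h+F)/\beta$,

$$\|w-u\|\le d+\eta+\|F\|/\beta. \tag{26}$$

It remains to estimate $F$, with constants independent of $\beta$. By Lemma 2.2, (6), and Jensen's inequality, $\int e^{\lambda w-\varphi}\ge C^{-1}$. Thus,

$$\|F_+\|^2\le2\int e^F\,d\mu\le C\int\det H.$$

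By (13a) and the upper bound on $w$,

$$-F\le C+n\log|G^{-1}|\le C+n\log\beta+n|G^{-1}|/\beta.$$

Since $d\le\max|(H+Au)_-|$, the number $m$ is bounded. Consequently, $\|F\|\le C+n\log\beta$. For sufficiently large $\beta$, (26) gives (7). □

## References

1. AUBIN, J. P., and FRANKOWSKA, H., *Set-Valued Analysis*, Birkhäuser, Boston, Massachusetts, 1990.
2. KŘIVAN, V., *On the Intersection of Contingent Cones*, Journal of Optimization Theory and Applications, Vol. 70, pp. 397–404, 1991.
3. BAUSCHKE, H. H., BORWEIN, J. M., and LI, W., *Strong Conical Hull Intersection Property, Bounded Linear Regularity, Jameson's Property (G), and Error Bounds in Convex Optimization*, Mathematical Programming, Vol. 86, pp. 135–160, 1999.
4. HÖRMANDER, L., *An Introduction to Complex Analysis in Several Variables*, 3rd Edition, North-Holland, Amsterdam, Netherlands, 1990.
5. DUVAL, J., and SIBONY, N., *Polynomial Convexity, Rational Convexity, and Currents*, Duke Mathematical Journal, Vol. 79, pp. 487–513, 1995.
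6. LIONS, P. L., *Identification du Cône Dual des Fonctions Convexes et Applications*, Comptes Rendus de l'Académie des Sciences, Série I, Vol. 326, pp. 1385–1390, 1998.
7. FERREIRA PINTO, R., JR., *Directed Isoperimetry and Monotonicity Testing: A Dynamical Approach*, Proceedings of the 65th IEEE Symposium on Foundations of Computer Science, 2024.
8. CARLIER, G., and RADICE, T., *Approximation of Variational Problems with a Convexity Constraint by PDEs of Abreu Type*, Calculus of Variations and Partial Differential Equations, Vol. 58, Article 170, 2019.
9. KOLESNIKOV, A. V., *On Sobolev Regularity of Mass Transport and Transportation Inequalities*, Theory of Probability and Its Applications, Vol. 57, pp. 243–264, 2013.
10. LETROUIT, C., and MANOLE, T., *Sharp Stability of Brenier Potentials and Its Link to Poincaré Inequalities*, Preprint, arXiv:2610.37659, 2026.
11. RUAN, Y., *Sharp Potential and Brenier Map $W_2$-Stability for Log-Concave Sources*, Preprint, arXiv:2610.39272, 2026.
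12. CHEN, X., and CHENG, J., *On the Constant Scalar Curvature Kähler Metrics (I): A Priori Estimates*, Journal of the American Mathematical Society, Vol. 34, pp. 909–936, 2021.
13. YAU, S. T., *Harmonic Functions on Complete Riemannian Manifolds*, Communications on Pure and Applied Mathematics, Vol. 28, pp. 201–228, 1975.
14. LU, Y. C., *Holomorphic Mappings of Complex Manifolds*, Journal of Differential Geometry, Vol. 2, pp. 299–312, 1968.
15. HÖRMANDER, L., *Notions of Convexity*, Birkhäuser, Boston, Massachusetts, 1994.
16. AUBIN, T., *Some Nonlinear Problems in Riemannian Geometry*, Springer-Verlag, Berlin, Germany, 1998.
17. GILBARG, D., and TRUDINGER, N. S., *Elliptic Partial Differential Equations of Second Order*, 2nd Edition, Springer-Verlag, Berlin, Germany, 1983.
18. TOSATTI, V., WANG, Y., WEINKOVE, B., and YANG, X., *$C^{2,\alpha}$ Estimates for Nonlinear Elliptic Equations in Complex and Almost Complex Geometry*, Calculus of Variations and Partial Differential Equations, Vol. 54, pp. 431–453, 2015.
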